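# Assign, Add and Converge: Gradient Descent Provably Learns Compositional Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Exoo, Bietti and Sous studied a transformer that adds, modulo $N$, two operands that may be variables assigned in the context. For a simplified model with $V$ variables and length $T$, they proved that one population gradient step points toward an associative memory that binds variables to values. That step does not yet make the model compute the sum. We analyze the whole training trajectory of the same model under weaker assumptions. Gradient descent on one-variable sums, with at least two assignments in the context and both operand orders, becomes correct on **every** input after $O(VT)$ steps. This includes zero-variable sums, two-variable sums and contexts with any number of assignments. Single-example SGD achieves the same with $\mathrm{poly}(V,T)$ examples, independently of $N$. On the single-assignment data of the original analysis, the memory after $k$ steps has strength $\Theta(V^{-1}\log k)$, and exact generalization takes time exponential in $V$. One distracting assignment therefore separates polynomial from exponential training time.

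## 1 Introduction

A network that can retrieve a value and can add two numbers must still learn to connect these skills. Exoo, Bietti and Sous [1] isolated this problem with inputs such as `c=1, b=17, b+19=?`. In their trained transformers, an attention head fetches the operands and a Fourier MLP adds them. Their main theorem [1, Theorem C.1] describes how the connection starts to form. With the first layer and the MLP fixed, one population gradient step on the second-layer key-query matrix creates an associative memory over the variables.

That theorem uses contexts with one assignment, requires $N,T\gg V$ and an output scale $\alpha\ll 1/(VT)$, and gives no accuracy guarantee. The MLP returns the sum only if both operands receive comparable attention and the other numbers receive little. A single step ensures neither. We therefore ask:

> *Does continued training produce a model that is correct on all inputs? How many steps, how many examples and what kind of data does it need?*

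Our contributions are the following.

- **Convergence.** Gradient descent drives the attention to $(\frac12,\frac12)$ on the two operand values, with loss gap $O(V/k)$. We allow any number of assignments, assume no relation between $N$, $V$ and $T$, and admit a much larger output scale.
- **Exact compositional generalization.** With at least two assignments per context, training on one-variable sums gives a model that is correct on all zero-, one- and two-variable sums.
- **Finite samples.** Online SGD does the same with a number of examples that does not depend on $N$.
- **An exponential separation.** On the training distribution of [1], we determine the growth rate of the memory up to constants. Exact generalization occurs, but only after exponentially many steps.

**Related work.** The closest work is [1]. We take from it the model, the initialization, and the observation that the cross term between the operands carries the gradient signal. The MLP is due to Gromov [2], and the associative-memory view of attention follows Bietti et al. [3].

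Convergence results are known for other tasks. Wang et al. [4] treat sparse token selection with a linear readout, and we use a symmetry reduction like theirs. Kim and Suzuki [5] train attention in front of a fixed nonlinearity to compute parities. Y. Huang et al. [6] obtain attention concentration and length generalization for state tracking as the vocabulary grows. R. Huang et al. [7] train the positional block of an attention head in front of a frozen quadratic MLP for factual recall. They also find that a product of attention weights enforces balance, and that few samples suffice. The results in [5–7] rely on intermediate reasoning steps. Here the whole key-query matrix is trained from final answers, and the guarantee covers types of query absent from training.

Our tools include gradient inequalities of Polyak–Łojasiewicz type [8] and conserved quantities arising from softmax invariance [9]. Comparing SGD with population dynamics is standard [10]. Using local curvature to improve on Grönwall's bound appears, for example, in [11].

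## 2 Background

**Associative memories.** Let $f_v$ be orthonormal vectors indexed by variables. A key-query matrix containing $\lambda\sum_v f_vf_v^\top$ adds $\lambda$ to a token's score when the token and the query carry the same variable. We call $\lambda$ the strength of the memory.

**Fourier addition as convolution.** Suppose attention puts total weight $\mu(n)$ on tokens carrying the number $n\in\mathbb Z_N$. The quadratic MLP of [1, 2] outputs, for class $r$,
$$\frac1N\sum_{j=1}^N e^{-2\pi i jr/N}\Big(\sum_n\mu(n)e^{2\pi i jn/N}\Big)^2=(\mu*\mu)(r).$$
Weights $\sigma_1,\sigma_2$ on numbers $m\neq n$ thus contribute $2\sigma_1\sigma_2$ at $m+n$, $\sigma_1^2$ at $2m$, and $\sigma_2^2$ at $2n$. For odd $N$, the sum wins exactly when $1/2<\sigma_1/\sigma_2<2$. For even $N$ and $m-n=N/2$, it never wins strictly. Exact correctness therefore requires $N$ to be odd.

## 3 Setup

Throughout, $N\ge3$ is odd, $V\ge2$ and $T\ge6$.

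**Model.** The number embeddings $e_n$, variable embeddings $e_v$, their first-layer copies $f_v$, the positional embeddings $p_t$ and $e_{\rm pad}$ form an orthonormal basis. A *sequence* contains assignments to distinct variables at some of the positions $t\le T-3$. These are followed by operands $o_1,o_2$, each a number or an assigned variable. The label $y$ is the sum of their values. The encoding is
$$x_t=\begin{cases}p_t+e_n+f_v&\text{if position $t$ assigns $n$ to $v$},\\ p_t+e_{\rm pad}&\text{otherwise}\end{cases}\qquad(t\le T-3),$$
$$x_{T-2}=p_{T-2}+e_{o_1},\qquad x_{T-1}=p_{T-1}+e_{o_2},\qquad x_T=p_T+\sum_{i:\ o_i\text{ is a variable}}f_{o_i}.$$
For a variable followed by a number, this is the encoding of [1]. We extend it to the other cases by the same rule.

The attention weights are $\sigma=\mathrm{softmax}\big((x_t^\top Wx_T)_t\big)$ and the logits are $z=\alpha\,\mu*\mu$. The matrix $W$ is *correct* on a sequence if $z_y$ is the unique largest logit. Correctness does not depend on $\alpha$.

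**Data distribution.** Fix $1\le K\le\min(V,T-3)$. A training sequence assigns independent uniform numbers to $K$ uniformly chosen distinct variables, at uniformly chosen distinct positions. One operand is a uniformly chosen assigned variable. The other is an independent uniform number. We consider two conventions.

- *Random order:* a fair coin decides which operand comes first. The **test set** consists of all sequences.
- *Fixed order:* the variable comes first. The **test set** consists of all sequences whose first operand is a variable.

Both test sets allow any number of assignments. The distribution in [1] is fixed order with $K=1$.

**Training.** Let $L(W)$ be the expected cross-entropy loss. We run $W_{k+1}=W_k-\eta\nabla L(W_k)$ from the initialization of [1],
$$W_0=\beta\Big(p_{T-2}+p_{T-1}+\sum_ne_n\Big)p_T^\top,\qquad\beta\ge0 .$$
The hypotheses of [1] give $N,T\gg V$, $e^\beta=\Theta(T)$ and $\alpha VT\ll1$. We call this the *reference regime*. Our informal statements use this regime and a step size $\eta=c_0/\alpha$, for a small absolute constant $c_0$. Convergence and generalization of gradient descent need only $\alpha e^{\alpha+\beta}\le N/100$.

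## 4 Generalization Results

**One step is not enough.** In the one-step matrix of [1, Theorem C.1], the score of the constant operand exceeds that of the assigned value by at least $\beta-V-3-o(1)$. For fixed $V$ and large $T$, this is more than $\log 2$. That model therefore outputs $2m$ on every training sequence with constant $m$ and assigned value $n\ne m$. Continued training removes all errors.

**Theorem 4.1 (Informal).** *If $K\ge2$, then after $O(VT)$ steps every iterate of gradient descent is correct on the whole test set. For fixed $V$, order $T$ steps are necessary.*

**Learning from samples.** Population gradients are not required.

**Theorem 4.2 (Informal).** *If $K\ge2$, then SGD with one fresh example per step and a smaller step size is correct on the whole test set after $(VT)^{O(1)}$ examples, with probability $0.99$.*

For large $N$, training sees a vanishing fraction of the addition pairs, and even of the numbers. The formal statements are Theorems A.1 and B.1.

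## 5 Mechanisms Behind Composition

**Balancing the operands.** The leading term of the loss is a negative multiple of the product of the two operand weights. We show that raising the smaller of these weights always lowers the loss. A direction of squared norm $O(V)$ does exactly this, which gives the convergence rate.

**Two-variable sums.** By symmetry, the variable block of $W_k$ is exactly $\lambda_k\sum_vf_vf_v^\top$ plus a block with equal entries. A query carrying two variables gives their assignments equal scores. Every other assignment scores $\lambda_k$ less.

**Zero-variable sums.** Every training query is orthogonal to $p_T-\sum_vf_v$, so training never changes the action of $W$ on that vector. This forces the zero-variable query to produce an average of the initial scores and the one-variable scores. It inherits a margin of about $\frac{V-1}{V+1}\lambda_k$ against all assignments.

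## 6 The Role of Distractors in Training Dynamics

With one assignment per context, the model can find the assigned value by suppressing all the other tokens. The features that do this are shared by all variables. They are learned about $V$ times faster than the memory.

**Theorem 6.1 (Informal).** *On the training distribution of [1], $\lambda_k=\Theta(V^{-1}\log k)$ as $k\to\infty$. Gradient descent eventually becomes correct on the whole test set, but it needs at least $V^{\Omega(V)}/O(T)-O(1)$ steps.*

With one distracting assignment, in contrast, $\lambda_k\ge\log(k/V)-O(1)$ for large $k$. The formal statement is Theorem C.1.

## 7 Conclusion

In the model of [1], gradient descent learns the full composition of variable binding and modular addition from one-variable sums. It does so in polynomial time and from polynomially many examples, provided the contexts contain a distractor.

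As in [1], the first layer and the MLP are fixed and the embeddings are orthonormal. Our proofs use the symmetry of the data, so they do not cover variables restricted to different operand positions. They also do not cover arbitrarily large $\alpha$, and the exponential lower bound concerns worst-case inputs. The fully trained networks in [1] needed some two-variable examples. Theorem 4.1 indicates that this need arises outside the simplified model.

## A Analysis of Population Gradient Descent

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm. Weight matrices carry the Frobenius norm and Hessians the operator norm.

We index the tokens of a training sequence by their *role*:

- role $1$ is the constant operand;
- role $2$ is the assignment of the queried variable;
- roles $3,\dots,K+1$ are the other assignments;
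- "var" is the variable operand, "eq" is the last token, and the rest are pads.

Assignments and pads are placed by a uniformly random bijection. The numbers $n_1,\dots,n_{K+1}$ are independent and uniform, and $y=n_1+n_2$. Let $s_a=x_a^\top Wx_T$ and $w=(\sigma_1,\dots,\sigma_{K+1})$. Set
$$\gamma=4w_1w_2,\qquad\rho=1-w_1-w_2,\qquad d=|w_1-w_2|,\qquad\delta=s_1-s_2 .$$
The quantity $1-\gamma$ controls both leakage and imbalance:
$$1-\gamma=1-(1-\rho)^2+d^2\ge\rho+d^2.\tag{1}$$
Put $\varepsilon=\alpha e^\alpha/N$, $h=\eta\alpha$ and $\alpha'=\alpha(1-1/N)\ge2\alpha/3$. At initialization,
$$\gamma_0=\frac{4e^{3\beta}}{\big(e^{2\beta}+(K+1)e^\beta+T-K-2\big)^2},\qquad\frac{e^\beta}{4}\le\frac1{\gamma_0}\le\frac{(e^\beta+T)^2}{4e^\beta}.$$
In the reference regime, $1/\gamma_0=\Theta(T)$.

**Symmetry.** Consider the group of basis permutations $O$ generated by shifting all numbers, permuting the variables, and permuting $p_1,\dots,p_{T-3}$. For random order, include the swap of $p_{T-2}$ and $p_{T-1}$. Call $W$ *invariant* if $OWO^\top=W$ for all such $O$.

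We have $L(OWO^\top)=L(W)$, and $W_0$ is invariant. Hence every $W_k$ is invariant. For invariant $W$, the score of each role is the same on all training sequences. Moreover,
$$\lambda=f_v^\top Wf_v-f_u^\top Wf_v\qquad(u\ne v)$$
does not depend on $u,v$, and it equals $s_2-s_3$ when $K\ge2$. A subscript $k$ denotes the value at $W_k$.

**Theorem A.1 (Gradient descent leads to exact composition).** *There are absolute constants $c_0,c,C>0$ such that the following holds for either order convention. Assume $\varepsilon e^\beta\le1/100$ and $0<h\le c_0$.*

*(a) If $hk\ge CV/\gamma_0$, then $1-\gamma_k\le CV/(hk)$.*

*(b) If $K\ge2$, then $\lambda_k\ge\log\frac{Khk}{CV}$ for those $k$. Moreover, $W_k$ is correct on the whole test set whenever*
$$hk\ge CV\Big(\frac1{\gamma_0}+\frac VK\Big).$$

*(c) If $\beta\ge1$ and $\varepsilon\le\gamma_0$, then $W_k$ is incorrect on some test sequence whenever $hk\le c/\gamma_0$.*

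The assumptions $\varepsilon e^\beta\le 1/100$ and $h\le c_0$ are in force for the rest of this appendix.

### A.1 Decomposing the loss

Let $\psi(z)=\log\big(\frac1N\sum_re^{z_r}\big)-\frac1N\sum_rz_r$ and $\chi_{ij}=\mathbf 1\{n_i+n_j=y\}-1/N$. For every $W$,
$$L=\log N+P+\alpha Q,\qquad P=\mathbb E\,\psi(z),\qquad Q=-\mathbb E\sum_{i,j\le K+1}\sigma_i\sigma_j\chi_{ij}.\tag{2}$$

The function $\psi$ is convex and unchanged by adding a constant vector. It vanishes on constant vectors, as does its gradient. On $[0,\alpha]^N$, which contains all logit vectors, every softmax probability is at most $e^\alpha/N$. Hence $\nabla^2\psi\preceq(e^\alpha/N)I$ there. Writing $z^\circ$ for $z$ minus its mean, we get
$$0\le\psi(z)\le\frac{e^\alpha}{2N}|z^\circ|^2,\qquad|\nabla\psi(z)-\nabla\psi(\tilde z)|\le\frac{e^\alpha}N|(z-\tilde z)^\circ|.\tag{3}$$
Logit vectors have $|z|\le\alpha$, so they satisfy $|\nabla\psi(z)|\le\varepsilon$.

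On training sequences, $|x_a^\top\Delta x_T|\le\sqrt6\|\Delta\|$. So the derivatives of $\sigma$ and of $z/\alpha$ of order at most three, in unit directions, have $\ell_1$ norm at most $C$. Writing $\ell$ for the loss on one example, we obtain at every $W$
$$\|\nabla\ell\|\le C\alpha,\qquad\|\nabla^2P\|\le C\varepsilon\alpha,\qquad\|\nabla^2Q\|,\ \|\nabla^3Q\|\le C.\tag{4}$$

Now let $W$ be invariant. If the multisets $\{i,j\}$ and $\{i',j'\}$ differ, then $n_i+n_j-n_{i'}-n_{j'}$ is uniform, because its nonzero coefficients are units modulo the odd number $N$. Thus $\mathbb E\chi_{ij}=0$ unless $\{i,j\}=\{1,2\}$, and
$$L(W)=\log N-\frac{\alpha'}2\gamma+\Psi(w),\qquad\Psi(w)=\mathbb E\,\psi\Big(\alpha\sum_{i,j}w_iw_j\mathbf 1_{n_i+n_j}\Big).\tag{5}$$
Here $\mathbf 1_n$ is the point mass at $n$. The function $\Psi$ is symmetric in its arguments. Let $D=\sum_iw_i\partial_i\Psi$.

**Lemma A.2.** *On $\{w\ge0:\sum_iw_i\le1\}$,*
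$$0\le\Psi\le\varepsilon\alpha|w|^4,\qquad|\partial_i\Psi|\le4\varepsilon\alpha w_i,\qquad0\le D\le4\varepsilon\alpha,\qquad|(\partial_1-\partial_2)^2\Psi|\le13\varepsilon\alpha .$$

*Proof.* By the uniformity just noted, the random vectors $\mathbf 1^\circ_{n_i+n_j}$ with $i\le j$ are orthogonal in $L^2$. Each has norm at most one. Hence $\mathbb E|z^\circ|^2\le2\alpha^2|w|^4$, and (3) gives the first claim.

Let $z^{(i)}$ be $z$ with $w_i$ set to zero. It does not depend on $n_i$. The average over $n_i$ of $\partial_iz=2\alpha\sum_jw_j\mathbf 1_{n_i+n_j}$ is a constant vector, and $\nabla\psi$ is orthogonal to constant vectors. Therefore
$$\partial_i\Psi=\mathbb E\big\langle\nabla\psi(z)-\nabla\psi(z^{(i)}),(\partial_iz)^\circ\big\rangle .$$
The $L^2$ norms of $(z-z^{(i)})^\circ$ and $(\partial_iz)^\circ$ are at most $2\alpha w_i$ and $2\alpha$. The second claim follows from (3) and Cauchy–Schwarz, and it gives $D\le4\varepsilon\alpha$. Also $D=2\mathbb E\langle\nabla\psi(z),z\rangle\ge0$, by convexity and $\nabla\psi(0)=0$.

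Along the direction $\partial_1-\partial_2$ we have $\mu'=\mathbf 1_{n_1}-\mathbf 1_{n_2}$. Thus $|z'|=2\alpha|\mu*\mu'|\le2\sqrt2\,\alpha$ and $|z''|=2\alpha|\mu'*\mu'|\le2\sqrt6\,\alpha$. The second derivative of $\psi(z)$ is therefore at most $(8+2\sqrt6)\varepsilon\alpha\le13\varepsilon\alpha$ in absolute value. ∎

Let $g_a$ be the derivative of (5) with respect to the score $s_a$. With $\partial_a\Psi=0$ for roles that carry no number,
$$g_a=\frac{\alpha'\gamma}2\xi_a+\sigma_a(\partial_a\Psi-D),\qquad\xi_a=2\sigma_a-\mathbf 1\{a\in\{1,2\}\}.\tag{6}$$
At an invariant $W$,
$$\nabla L(W)=\sum_ag_a\,\mathbb E[x_ax_T^\top].\tag{7}$$
Indeed, both sides are invariant, and they have the same inner product with every invariant matrix. Consequently,
$$W_k=W_0+\sum_a\theta_a\,\mathbb E[x_ax_T^\top],\qquad\theta_a=-\eta\sum_{j<k}g_a(W_j),\qquad\sum_a\theta_a=0.\tag{8}$$

### A.2 Raising the weaker operand

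Let $L_*=\log N-\alpha'/2+\Psi(\frac12,\frac12,0,\dots,0)$.

**Lemma A.3.** *Every invariant $W$ satisfies*
$$\frac\alpha4(1-\gamma)\le L(W)-L_*\le\alpha(1-\gamma),\qquad\|\nabla L(W)\|\ge\frac{\alpha\gamma(1-\gamma)}{8\sqrt\Lambda},$$
*with $\Lambda=2V$. For fixed order with $K=1$, one may take $\Lambda=4$.*

*Proof.* Moving $w$ to $(w_1+\frac\rho2,w_2+\frac\rho2,0,\dots,0)$ covers $\ell_1$ distance at most $2\rho$. This changes $\Psi$ by at most $8\varepsilon\alpha\rho$. By symmetry, $(\partial_1-\partial_2)\Psi=0$ when the first two coordinates agree. So moving on to $(\frac12,\frac12,0,\dots,0)$ changes $\Psi$ by at most $\frac{13}8\varepsilon\alpha d^2$. By (1), the total change is at most $8\varepsilon\alpha(1-\gamma)$. The first claim follows from (5), since $\alpha'/2\in[\alpha/3,\alpha/2]$ and $\varepsilon\le1/100$.

For the second claim, suppose $w_2\le w_1$. The other case is symmetric. We show that
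$$\partial_2\Psi-D\le12\varepsilon\alpha\,w_1(1-2w_2).\tag{9}$$
If $w_2\le1/4$, this follows from $D\ge0$ and $\partial_2\Psi\le4\varepsilon\alpha w_1$. Otherwise $\rho<1/2<2w_1$, and
$$\begin{aligned}\partial_2\Psi-D&=w_1(\partial_2-\partial_1)\Psi+\rho\,\partial_2\Psi-\sum_{j\ge3}w_j\partial_j\Psi\\&\le\varepsilon\alpha\Big(\frac{13}2w_1d+4\rho w_2+4\rho^2\Big)\le12\varepsilon\alpha\,w_1(d+\rho).\end{aligned}$$
Since $d+\rho=1-2w_2$, this proves (9). Now (6) and $1-\gamma\le1-4w_2^2\le2(1-2w_2)$ give
$$g_2\le-(2\alpha'-12\varepsilon\alpha)\,w_1w_2(1-2w_2)\le-\frac\alpha8\gamma(1-\gamma).$$

Consider the matrices
$$U_1=\Big(p_{T-2}+p_{T-1}-\sum_ve_v\Big)p_T^\top,\qquad U_2=\sum_vf_vf_v^\top-p_Tp_T^\top .$$
On every training sequence, $x_a^\top U_ix_T=\mathbf 1\{a=i\}$. Hence $\langle\nabla L,U_i\rangle=g_i$. Since $\|U_i\|^2\le V+2\le2V$, the gradient bound follows.

For fixed order with $K=1$, use instead $p_{T-1}p_T^\top$ and $-(p_{T-2}+p_{T-1}+p_T+e_{\rm pad})p_T^\top$. The first raises only $s_1$. The second lowers every score except $s_2$ by one, which has the same effect as raising $s_2$. Both have squared norm at most $4$. ∎

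### A.3 Rate and length of the trajectory

**Lemma A.4.** *With $\Lambda$ as in Lemma A.3, we have $\gamma_k\ge\gamma_0/2$ for all $k$, and*
$$1-\gamma_k\le\frac{C\Lambda}{hk}\quad\text{whenever }hk\ge\frac{C\Lambda}{\gamma_0},\tag{10}$$
$$\sum_{j\ge0}\frac{\eta\|\nabla L(W_j)\|^2}{\alpha\gamma_j}\le2\log\frac2{\gamma_0},\tag{11}$$
$$\sum_{j<k}\eta\|\nabla L(W_j)\|\le C\sqrt\Lambda\,\log\frac{2+hk}{\gamma_0}.\tag{12}$$

*Proof.* Put $a_k=(\log N-L(W_k))/\alpha$ and $b_k=(L(W_k)-L_*)/\alpha>0$. Their sum is a constant in $[1/4,1/2]$. Since $\Psi\ge0$, we have $a_k\le\gamma_k/2$.

At initialization $w_1=e^\beta w_2$ is the largest weight, so $|w|^2\le w_1$. Lemma A.2 gives $\Psi\le\varepsilon\alpha w_1^2=\varepsilon e^\beta\alpha\gamma_0/4$. Thus $a_0\ge\gamma_0/4$.

By (4), we can choose $c_0\le1$ so that $\eta\|\nabla^2L\|\le1$ everywhere and $\gamma_{k+1}\le2\gamma_k$. The descent inequality gives
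$$a_{k+1}-a_k=b_k-b_{k+1}\ge\frac{\eta}{2\alpha}\|\nabla L(W_k)\|^2.\tag{13}$$
In particular, $\gamma_k\ge2a_k\ge\gamma_0/2$. By Lemma A.3, the right side of (13) is at least $q_k=ha_k^2b_k^2/(32\Lambda)$, and $q_k\le a_k$. For $J_k=1/b_k-1/a_k$ we obtain
$$J_{k+1}-J_k\ge\frac{q_k}{b_k^2}+\frac{q_k}{2a_k^2}=\frac h{32\Lambda}\Big(a_k^2+\frac{b_k^2}2\Big)\ge\frac h{1536\Lambda}.\tag{14}$$
Hence $1/b_k\ge hk/(1536\Lambda)-4/\gamma_0$. Since $1-\gamma_k\le4b_k$, this proves (10).

Next, $a_{j+1}\le\gamma_{j+1}/2\le\gamma_j$. By (13), the sum in (11) is at most
$$2\sum_j\frac{a_{j+1}-a_j}{a_{j+1}}\le2\log\frac{1/2}{a_0}\le2\log\frac2{\gamma_0}.$$

For (12), let $k_1$ be the first index with $b_{k_1}<1/8$. Before $k_1$, Lemma A.3 gives $\|\nabla L\|\ge\alpha\gamma/(64\sqrt\Lambda)$. By (11), these steps have total length at most $128\sqrt\Lambda\log(2/\gamma_0)$.

Since $J_{k_1}\ge0$, (14) gives $b_{k_1+m}\le1536\Lambda/(hm)$. By (13) and Cauchy–Schwarz, any $m$ consecutive steps starting at index $i$ have total length at most $\sqrt{2hmb_i}$. So the first $\lceil1/h\rceil$ steps from $k_1$ have length at most $1$. Each block $[k_1+m,k_1+2m)$ has length at most $C\sqrt\Lambda$. The remaining steps before $k$ are covered by $C\log(2+hk)$ such blocks. ∎

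### A.4 From training scores to all sequences

**Lemma A.5.** *Suppose $|\delta_k|\le1/4$ and $\lambda_k\ge\log V+12$. Then every $W$ with $\|W-W_k\|\le1/100$ is correct on the whole test set.*

*Proof.* Call a token *relevant* if it holds the value of an operand. We claim that, under $W_k$, the relevant scores differ by at most $1/4$, and every other token carrying a number scores at least $\log V+3$ below them. In three cases this follows directly from invariance.

- *One variable.* The relevant scores differ by $\delta_k$. Other assignments score $\lambda_k$ below the queried one.
- *Two distinct variables.* The relevant scores are equal, and the gap is $\lambda_k$.
- *The same variable twice.* There is one relevant token, and the gap is $2\lambda_k$.

Zero-variable sequences are tested only under random order. There the two operands have equal scores, by invariance. Every gradient annihilates $p_T-\sum_vf_v$, because every training query is orthogonal to it. Together with $W_0f_v=0$, this gives
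$$(V+1)W_kp_T=W_0p_T+\sum_vW_k(p_T+f_v).$$
Take the inner product with the key of an operand minus the key of an assignment to $u$. The first term on the right contributes $\beta$. The term $v=u$ contributes $\delta_k$, and each other term contributes $\delta_k+\lambda_k$. The gap is therefore
$$\frac{\beta+V\delta_k+(V-1)\lambda_k}{V+1}\ge\log V-\frac{2\log V}{V+1}+4-\frac14\ge\log V+3 .$$
This proves the claim.

Passing from $W_k$ to $W$ changes each of these scores by at most $\sqrt{15}/100<0.04$. The relevant scores then differ by less than $\log(3/2)$, and the gap exceeds $\log(16V)$. If there is only one relevant token, split its weight into two halves. There are at most $V$ assignments, so up to a positive factor
$$\mu=\mathbf 1_n+t\,\mathbf 1_{n'}+\nu,\qquad n+n'=y,\qquad1\le t\le\tfrac32,$$
where $\nu\ge0$ has mass at most $1/8$.

Thus $(\mu*\mu)(y)\ge2t$. Since $N$ is odd, $2n=2n'$ only when both equal $y$. Every $r\ne y$ therefore satisfies
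$$(\mu*\mu)(r)\le t^2+\frac{2(1+t)}8+\frac1{64}\le t^2+\frac{41}{64}<2t .\qquad∎$$

**Proof of Theorem A.1.** Part (a) is (10) with $\Lambda=2V$.

For (b), take $C$ large enough that (10) gives $1-\gamma_k\le1/100$. By (1), $w_1,w_2\ge1/3$ and $|\delta_k|\le1/4$. Moreover,
$$e^{-\lambda_k}=\frac{w_3}{w_2}\le\frac{3\rho}{K-1}\le\frac{6(1-\gamma_k)}K .$$
With (10), this gives the bound on $\lambda_k$. Once $hk$ also exceeds a large multiple of $V^2/K$, Lemma A.5 applies.

For (c), equations (6) and (7) give $\|\nabla L\|\le C\alpha(\gamma+\varepsilon)$. While $\|W_k-W_0\|\le1/20$, every score is within $1/8$ of its initial value. Then $\gamma_k\le2\gamma_0$, so the next step has length at most $Ch\gamma_0$. The iterates therefore stay in this ball for $hk\le c/\gamma_0$. In the ball, $\delta_k\ge\beta-1/4>\log2$. Hence $W_k$ fails on a one-variable sequence with one assignment and $n_1\ne n_2$. ∎

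## B Analysis of Stochastic Gradient Descent

Let $\widehat W_0=W_0$ and $\widehat W_{k+1}=\widehat W_k-\eta\nabla\ell_k(\widehat W_k)$, where $\ell_k$ is the loss on a fresh training sequence. Put $H=V(1/\gamma_0+V)$. In the reference regime, $H=\Theta(VT)$.

**Theorem B.1 (Sample complexity independent of $N$).** *There are absolute constants $C_1,C_2$ such that the following holds for either order convention. Assume $K\ge2$, $N,T\ge V$, $\beta\ge1$ and $\varepsilon H\le1/400$. Let $\zeta\in(0,1)$, $h=\zeta H^{-C_2}$ and $k_*=\lceil C_1H/h\rceil$. With probability at least $1-\zeta$, the matrix $\widehat W_{k_*}$ is correct on the whole test set.*

The conditions on $N,T,\beta,\varepsilon$ hold in the reference regime. They imply $\varepsilon e^\beta\le1/100$ and $\varepsilon\le\gamma_0/800$.

SGD does not preserve invariance, and a direct Grönwall comparison with $W_k$ would lose a factor $e^{CH}$. We show instead that the negative curvature accumulated along the population trajectory is $O(\log H)$.

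**Lemma B.2.** *Under these hypotheses, $\nabla^2L(W_k)\succeq-\omega_kI$, where*
$$\omega_k=C\Big(\frac{\|\nabla L(W_k)\|^2}{\alpha\gamma_k}+\frac{\|\nabla L(W_k)\|}{\sqrt V}+\varepsilon\alpha\Big).$$

*Proof.* By (2) and (4), it suffices to treat $\alpha Q$. Since $\chi_{11}=\chi_{22}=\mathbf 1\{n_1=n_2\}-1/N$, we can write $-Q=\frac12\Gamma+R$, with
$$\Gamma=\mathbb E\big[\mathbf 1\{n_1\ne n_2\}\gamma\big],\qquad R=\mathbb E\big[(\sigma_1+\sigma_2)^2\chi_{11}\big]+\sum_{\max(i,j)\ge3}\mathbb E[\sigma_i\sigma_j\chi_{ij}].$$
Fix $\Delta$ with $\|\Delta\|=1$, not necessarily invariant, and let $u_a=x_a^\top\Delta x_T$. Primes denote derivatives at $W_k$ in the direction $\Delta$. At $W_k$, the vector $\sigma$ and its derivatives in the scores are deterministic.

*Step 1: the term $R$.* The derivative $R''$ is a linear combination of the expectations $\mathbb E[u_au_b\chi_{ij}]$. Condition on everything except the numbers. For a role carrying a number, $u_a$ is a constant plus $\varphi(n_a)$, where $\varphi(n)=e_n^\top\Delta x_T$ and $\mathbb E\varphi(n_a)^2\le2/N$. For the other roles, $u_a$ is constant.

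Each $\chi_{ij}$ in $R$ is the centered indicator that a linear form in at least two numbers vanishes. It averages to zero over any one of those numbers. So $\mathbb E[u_au_b\chi_{ij}]=0$ unless the form involves exactly $n_a$ and $n_b$. In that case the form is $\pm(n_a-n_b)$, and the expectation equals $\mathrm{Var}(\varphi)/N\le2/N^2$.

The coefficients of the surviving terms are, for $j\ge3$,
$$\partial_{s_1}\partial_{s_2}(\sigma_1+\sigma_2)^2=2\sigma_1\sigma_2\,\rho(3\rho-2),$$
$$\partial_{s_2}\partial_{s_j}(\sigma_1\sigma_j)=\partial_{s_1}\partial_{s_j}(\sigma_2\sigma_j)=-2\sigma_1\sigma_2\sigma_j(1-3\sigma_j).$$
Their absolute values sum to at most $C\gamma\rho$. By (1), Lemma A.3 and $N\ge V$,
$$\alpha|R''|\le C\alpha\gamma(1-\gamma)/N^2\le C\|\nabla L\|/\sqrt V .$$

*Step 2: reduction for $\Gamma$.* On each sequence, $\gamma''=\gamma\big((\xi\cdot u)^2-2\,\mathrm{Var}_\sigma(u)\big)$. Here $\mathrm{Var}_\sigma(u)$ is the variance of $u_a$ when $a$ is drawn from $\sigma$. Let $\Xi=\sum_a\xi_a\mathbb E[x_ax_T^\top]$. We will prove
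$$\Gamma''\le C\gamma\|\Xi\|^2.\tag{15}$$
This suffices. By (6) and (7), $\|\nabla L-\frac{\alpha'\gamma}2\Xi\|\le C\varepsilon\alpha$. Since $\varepsilon\le\gamma_k$, it follows that
$$\alpha\gamma\|\Xi\|^2\le C\big(\|\nabla L\|^2/(\alpha\gamma)+\varepsilon\alpha\big).$$

Under random order, the Hessian of $\Gamma$ at $W_k$ commutes with conjugation by the swap of $p_{T-2}$ and $p_{T-1}$. We may therefore treat directions that are even and odd under the swap separately.

*Step 3: fixed order, or even $\Delta$.* Each $u_a$ is a sum of at most six entries of $\Delta$. Each of these entries either has a deterministic value, or sits at a random location whose distribution has atoms of size at most $1/\min(N,V,T-3)\le2/V$. Evenness is what makes the entry (operand position, $p_T$) deterministic under random order. Hence the variance of $u_a$ over the data is at most $C/V$.

The coordinates of $\xi$ sum to zero, and only $\xi_1,\xi_2$ can be negative. Also $\xi_i=\langle\Xi,U_i\rangle$ for $i=1,2$. Thus $\sum_a|\xi_a|\le2(|\xi_1|+|\xi_2|)\le C\sqrt V\|\Xi\|$. It follows that
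$$\mathbb E(\xi\cdot u)^2=\langle\Xi,\Delta\rangle^2+\mathrm{Var}(\xi\cdot u)\le C\|\Xi\|^2,$$
which gives (15).

*Step 4: random order and odd $\Delta$.* For a role carrying no number, $g_a=\sigma_a(\alpha'\gamma-D)\ge0$ along the whole trajectory. This holds because $\alpha'\gamma_j\ge\alpha\gamma_0/3\ge4\varepsilon\alpha$. Hence $\theta_a\le0$ for such roles, and (8) gives
$$s_1-s_{\rm var}=\beta+\frac{1+1/V}N\sum_{i\le K+1}\theta_i-\frac2V\theta_{\rm var}\ge\beta>\log2 .$$
Put $m=\sigma_1+\sigma_{\rm var}$ and $q=\sigma_1-\sigma_{\rm var}$. The last inequality gives $m/3\le q\le m$.

Since $\Delta$ is odd, $\Delta x_T$ is a multiple of $p_{T-1}-p_{T-2}$. So $u_1=-u_{\rm var}$, $|u_1|\le1$, and all other $u_a$ vanish. With $A=2m-1$,
$$(\xi\cdot u)^2-2\,\mathrm{Var}_\sigma(u)=u_1^2\big[(2q-1)^2-2(m-q^2)\big]=u_1^2\big[6q^2-4q-A\big].$$
If $|A|\le0.1$, then $q\in[0.15,0.55]$, so $6q^2-4q\le-0.38$ and the bracket is negative. Otherwise the bracket is at most $1\le100A^2$. Finally,
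$$A=\xi_1+\xi_{\rm var}=\big\langle\Xi,(p_{T-2}+p_{T-1})p_T^\top\big\rangle,$$
so $A^2\le2\|\Xi\|^2$. This proves (15). ∎

**Proof of Theorem B.1.** Run population gradient descent with the same step size. By the proof of Theorem A.1(b), we can choose $C_1$ so that $W_{k_*}$ satisfies the hypotheses of Lemma A.5.

Let $E_k=\widehat W_k-W_k$ and $r_0=1/(100H)$. Let $\tau$ be the first $k$ with $\|E_k\|>r_0$. By Lemma A.5, it suffices to show that $\Pr(\tau\le k_*)\le\zeta$.

By (4) and Lemma B.2, on the ball of radius $r_0$ around $W_k$ we have
$$-\bar\omega_kI\preceq\nabla^2L\preceq\eta^{-1}I,\qquad\bar\omega_k=\omega_k+C\alpha/H .$$
By (11), (12) and $hk_*\le CH$,
$$\sum_{k<k_*}\eta\,\bar\omega_k\le C\log H .$$

On the event $\{k<\tau\}$, we have $E_{k+1}=(I-\eta\mathcal A_k)E_k+\eta\,\mathcal N_k$. Here $\mathcal A_k$ is the average of $\nabla^2L$ over the segment from $W_k$ to $\widehat W_k$. The noise $\mathcal N_k$ has conditional mean zero and norm at most $C\alpha$. Therefore
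$$\mathbb E\|E_{(k+1)\wedge\tau}\|^2\le(1+\eta\bar\omega_k)^2\,\mathbb E\|E_{k\wedge\tau}\|^2+Ch^2 .$$
Iterating gives $\mathbb E\|E_{k_*\wedge\tau}\|^2\le CH^Ch^2k_*$. By Markov's inequality and $H\ge6$, we get $\Pr(\tau\le k_*)\le H^{C_3}h$ for an absolute constant $C_3$. Choose $C_2\ge C_3$ large enough that $h\le c_0$. ∎

## C Analysis of Single-Assignment Training

**Theorem C.1 (Without distractors, binding is exponentially slow).** *Consider fixed order with $K=1$, the distribution of [1]. Assume $\varepsilon e^\beta\le1/100$ and $0<h\le c_0$.*

*(a) For all $k$, we have $|\lambda_k|\le\dfrac CV\log\dfrac{2+hk}{\gamma_0}$.*

*(b) We have $\liminf_{k\to\infty}\lambda_k/\log k\ge c/V$. For all large $k$, the matrix $W_k$ is correct on the whole test set.*

*(c) Let $J=\min(V,T-3)$, and suppose $J\ge4$. If $W_k$ is correct on the whole test set, then $hk\ge\gamma_0J^{cV}-2$.*

For comparison, Theorem A.1(b) with $K=2$ needs only $hk\ge CV(1/\gamma_0+V)$ for the same test set.

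*Proof.* In (8), set $X=-\theta_{\rm eq}$, $Y=-\sum_{\text{pads}}\theta_a$, $Z=-\theta_{\rm var}$ and $B=Y+Z$. The key $f_u$ never occurs with the query $f_v$ when $u\ne v$. Together with $\sum_a\theta_a=0$, this gives
$$V\lambda_k=\theta_2-X=B-\theta_1.\tag{16}$$

(a) The coordinates of $(W_k-W_0)p_T$ along $p_{T-1}$, $e_{\rm pad}$ and $p_{T-2}$ are $\theta_1$, $-Y$ and $-Z$. By (16), $V|\lambda_k|\le\sqrt3\,\|W_k-W_0\|$. Now apply (12) with $\Lambda=4$.

(b) In this part, $O(1)$ denotes a quantity bounded in $k$, with all parameters fixed. Let $\kappa=1+1/V$ and $T'=T-3\ge3$. Reading the scores from (8),
$$\begin{aligned}s_1&=2\beta+\kappa\theta_1+\kappa(\theta_1+\theta_2)/N,&s_{\rm var}&=\beta-(\kappa+2/V)Z,\\ s_2&=\beta+\kappa(\theta_2-Y)/T'+\kappa(\theta_1+\theta_2)/N+2\lambda_k,\quad&s_{\rm eq}&=2\lambda_k-\kappa X.\end{aligned}$$
By (10) and (1), $\gamma_k\to1$ and $s_1-s_2\to0$. Substituting (16) gives
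$$\Big(1+\frac1{T'}+\frac2{V+1}\Big)V\lambda_k=B+\frac{Y-X}{T'}+O(1).\tag{17}$$

For large $k$ we have $\alpha'\gamma_k>D$. By (6), $X$, $Y$ and $Z$ are then nondecreasing, so they are bounded below. Equation (17) now gives $V\lambda_k\le B+O(1)$. Hence
$$s_{\rm eq}-s_{\rm var}\le\kappa\Big(\Big(1+\frac4{V+1}\Big)B-X\Big)+O(1)\le\kappa\Big(\frac73B-X\Big)+O(1).$$

The increments of $X$ and $Z$ are in the ratio $\sigma_{\rm eq}:\sigma_{\rm var}$. So for large $k$, the quantity $X-\frac73B$ cannot increase while it exceeds a fixed constant. Its increments are bounded, and thus $X\le\frac73B+O(1)$. The factor on the left of (17) is at most $2$, and $T'\ge3$. Therefore
$$V\lambda_k\ge B/9-O(1).$$

Finally, $\sigma_{\rm var}\le1-\gamma_k=O(1/k)$ and $\sigma_1\to1/2$. So $s_1-s_{\rm var}\ge\log k-O(1)$. On the other hand, $\theta_1\le B+O(1)$ and $\theta_1+\theta_2=X+B$, so the score formulas give $s_1-s_{\rm var}\le CB+O(1)$. Hence $B\ge c\log k-O(1)$, which proves the bound on $\lambda_k$. Since $\lambda_k\to\infty$ and $\delta_k\to0$, Lemma A.5 applies for all large $k$.

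(c) Take a sequence with $J$ assignments and query $v+m$. Assign a number $n\ne m$ to $v$, and assign $m$ to the other $J-1$ variables. Then $\mu$ is supported on $\{m,n\}$, and $\mu(m)/\mu(n)\ge(J-1)e^{-\lambda_k}$. Correctness requires this ratio to be less than $2$. So $\lambda_k>\log\frac{J-1}2\ge c\log J$. Combining this with (a) proves the claim. ∎
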